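# A short proof of the polylogarithmic approximation of the minimum bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum bisection problem asks to split the $n$ vertices of a graph into two halves with as few edges as possible between them. Feige and Krauthgamer proved that it can be approximated in polynomial time within ratio $O(\log^2 n)$, and within ratio $O(\log n)$ when a fixed minor is excluded. We give a short proof of both results, made of one exchange argument and one induction. The algorithm for general graphs is deterministic. The only external tool is the one used by the original proof, an approximation algorithm for min-ratio cuts. We do not match Räcke's $O(\log n)$ ratio for general graphs, but we need neither his tree embeddings nor his minimax argument.

## 1 Introduction

Consider an undirected graph $G=(V,E)$ with $m$ edges and an even number $n$ of vertices. The *cost* of a set $S\subseteq V$ is the number of edges that have exactly one endpoint in $S$. A set of exactly $n/2$ vertices is a *bisection*, and $b$ stands for the least cost of a bisection. It is NP-hard to determine $b$ [GJS76]. One therefore looks for a polynomial-time algorithm that returns a bisection of cost at most $f\cdot b$, with the *approximation ratio* $f$ as small as possible.

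### 1.1 Previous work

Leighton and Rao [LR99] gave an $O(\log n)$ approximation for min-ratio cuts. It yields cheap cuts that are roughly balanced, but not exact bisections.

Feige and Krauthgamer [FK00] used it to obtain the first polylogarithmic ratio for bisection, $O(\log^2 n)$. They decompose the graph by *amortized cuts*, bound the cut edges by charges on vertices, and minimize the total charge over a family of labelings of the decomposition tree. With the min-ratio algorithm of [ARV09], their ratio becomes $O(\log^{1.5} n)$ [FK06].

Räcke [Räc08] improved the ratio to $O(\log n)$. His proof, presented also in [AF09] and [WS11, Chapter 15], is the simplest earlier one that we know. It starts from the embedding of metrics into trees [FRT04] and passes from distances to capacities by a minimax argument. It then solves the resulting exponentially large game approximately, and bisects every tree in the solution. Hajiaghayi [Haj26] recently obtained the same ratio with spanning trees.

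A third route is to approximate all cuts by a single tree and to bisect that tree. Such trees are constructed in [Räc02, BKR03, HHR03, RS14, RST14, ADK26, Haj27], and those of [RS14, Haj27] are accurate enough for a ratio of $O(\log^2 n)$. A basic step in this line of work splits a cluster so that the edges between its pieces are *well linked*. Much further effort goes into the edges that leave the cluster.

### 1.2 Our results

We give a new proof of the main theorem of [FK00], and of its variant for excluded minors.

**Theorem 1** *There is a deterministic polynomial-time algorithm that finds, in any graph with an even number $n$ of vertices, a bisection of cost $O(b\log^2 n)$.*

**Theorem 2** *For every fixed graph $H$ there is a polynomial-time algorithm that finds, in any $H$-minor-free graph with an even number $n$ of vertices, a bisection of cost $O(b\log n)$.*

Both theorems come from one reduction, which turns a $\tau$-approximation for vertex-weighted min-ratio cuts into a $2\tau\log_2 n$ approximation for bisection. Section 2 explains the idea. Section 3 constructs the partition used in a divide step, and Section 4 gives the recursion.

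The two ingredients have earlier sources. The exchange argument of Section 3 is the basic step of the single-tree constructions mentioned above. Its closest forms are those of Räcke, Shah and Täubig [RST14, Lemma 3.1] and of Agassy, Dorfman and Kaplan [ADK26, Section 2.5]. The idea of replacing edges by vertex charges, and trying both choices of the side that pays, is from [FK00].

Our contribution is the observation that these two ideas suffice by themselves. Vertex charges remove the need to handle edges that leave a cluster. Well-linked partitions remove the amortized cuts, both amortization schemes, and the marking and consistent labelings of [FK00]. In contrast with [Räc08], there is no embedding into trees, no distribution over decompositions, and no game to solve.

The appendices contain only standard material. Appendix A includes a proof of the Leighton–Rao result, so Theorem 1 can be checked assuming only that linear programs are solvable in polynomial time. Appendix B extends Theorem 1 to weighted graphs.

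### 1.3 Conventions and notation

We write $\log$ for the logarithm to base 2. For a function $w$ on vertices, $w(S)=\sum_{v\in S}w(v)$. The subgraph induced on $U\subseteq V$ is $G[U]$. For $S\subseteq U$, let $\delta_U(S)$ be the number of edges between $S$ and $U\setminus S$. We abbreviate $\delta=\delta_V$ and $\overline S=V\setminus S$.

Given nonnegative integer vertex weights $\mu$, the *ratio* of $S\subseteq V$ is
$$r_\mu(S)=\frac{\delta(S)}{\min\{\mu(S),\mu(\overline S)\}},$$
taken to be $\infty$ when the denominator is zero. The set $S$ is a *$\tau$-approximate min-ratio cut* if $r_\mu(S)\le\tau\, r_\mu(X)$ for all $X\subseteq V$. We use the following known result.

**Proposition 1** *Given a graph with polynomially bounded nonnegative integer vertex weights, a $\tau$-approximate min-ratio cut can be found in polynomial time*

*(a) deterministically with $\tau=O(\log n)$, in any graph* [LR99];

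*(b) with $\tau=O(1)$, if the graph excludes a fixed minor* [KPR93].

Appendix A proves (a), and derives (b) from the unit-weight statement that is used in [FK00].

## 2 Overview and techniques

Suppose that $V$ is partitioned into parts $V_1,\dots,V_t$. An edge that joins two different parts is a *cross edge*, and the *cross degree* $\mu(v)$ is the number of cross edges at $v$. A cross edge that is cut by a set $S$ has one endpoint in $S$ and one in $\overline S$. It is therefore counted both in $\mu(S)$ and in $\mu(\overline S)$, which gives
$$\delta(S)\;\le\;\sum_i\delta_{V_i}(S\cap V_i)+\min\{\mu(S),\mu(\overline S)\}. \tag{1}$$

Both $\mu(S)$ and $\mu(\overline S)=\mu(V)-\mu(S)$ are, up to a constant, sums over the vertices of $S$. Once we choose one of the two, the right-hand side of (1) splits into separate objectives for the parts. The parts then interact only through the constraint on $|S|$, which a knapsack computation handles.

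We therefore recurse on a more general problem: minimize $\delta(S)+w(S)$ over sets of a given size, where $w$ assigns a *charge* of either sign to each vertex. We try both choices in (1), so every part is solved twice, with charges $w+\mu$ and with charges $w-\mu$.

The partition must meet two requirements. Its parts should be small, so that doubling the work at each level costs only a polynomial factor. Also, the last term of (1) should be small for the optimal bisection. Since that bisection is unknown, we ask this of every set.

**Definition (linked partition).** A partition of $V$ is *balanced* if each part has at most $|V|/2$ vertices. It is *$\rho$-linked* if its cross degrees $\mu$ satisfy
$$\min\{\mu(X),\mu(\overline X)\}\le\rho\cdot\delta(X)\qquad\text{for all }X\subseteq V. \tag{2}$$

## 3 Finding a linked partition

In this section $G$ is any graph with $n\ge2$ vertices, where $n$ may be odd. The algorithm in Fig. 1 looks for a set that violates (2) with $\rho=2$, and turns that set into a part.

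> **Algorithm PARTITION.**
>
> 1. Start with the partition of $V$ into single vertices.
> 2. Let $\mu$ be the current cross degrees. Find a $\tau$-approximate min-ratio cut $S$ for the weights $\mu$. Complement $S$ if necessary, so that $|S|\le n/2$.
> 3. If $r_\mu(S)\ge 1/2$, output the current partition and stop.
> 4. Remove the vertices of $S$ from their parts, discard empty parts, and add $S$ as a new part. Return to step 2.

Figure 1: Computing a balanced linked partition

**Theorem 3** *Algorithm PARTITION outputs a balanced $2\tau$-linked partition after at most $m+1$ min-ratio cut computations.*

**Proof.** The initial partition is balanced because $n\ge 2$. Step 4 keeps it balanced, since the old parts can only shrink and $|S|\le n/2$.

Step 4 also decreases the number of cross edges. An edge with no endpoint in $S$ keeps its status. Among the edges with an endpoint in $S$, at least $\mu(S)/2$ are cross edges before the step, and exactly $\delta(S)$ are cross edges after it. Since $r_\mu(S)<1/2$, we have $\delta(S)<\mu(S)/2$. Hence step 4 is executed at most $m$ times.

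When the algorithm stops, every $X\subseteq V$ has $r_\mu(X)\ge r_\mu(S)/\tau\ge 1/(2\tau)$. This is (2) with $\rho=2\tau$. $\square$

## 4 The bisection algorithm

This section proves the following theorem.

**Theorem 4** *Suppose that a balanced $\rho$-linked partition can be found in polynomial time in every induced subgraph of $G$ with at least two vertices. Then a bisection of $G$ of cost at most $\rho\, b\log n$ can be found in polynomial time.*

By Theorem 3 we may take $\rho=2\tau$. Theorem 1 then follows from Proposition 1(a). Theorem 2 follows from Proposition 1(b), because induced subgraphs of an $H$-minor-free graph are $H$-minor-free.

### 4.1 The recursion

The algorithm in Fig. 2 receives a nonempty set $U\subseteq V$ and integer charges $w$ on $U$. It returns a list $S_0,\dots,S_{|U|}$ of subsets of $U$, with $|S_k|=k$. Our bisection is the set $S_{n/2}$ returned by SOLVE$(V,0)$.

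> **Algorithm SOLVE$(U,w)$.**
>
> 1. If $|U|=1$, return $S_0=\emptyset$ and $S_1=U$.
> 2. Find a balanced $\rho$-linked partition $U_1,\dots,U_t$ of $G[U]$. Let $\mu$ be its cross degrees in $G[U]$.
> 3. For each sign $\sigma\in\{+1,-1\}$:
>    - Call SOLVE$(U_i,\,w+\sigma\mu)$ for $i=1,\dots,t$.
>    - For each $k$, select one set $T_i$ from each of the $t$ returned lists, with $\sum_i|T_i|=k$, so as to minimize $\sum_i\big[\delta_{U_i}(T_i)+(w+\sigma\mu)(T_i)\big]$. Let $S_k^\sigma=\bigcup_iT_i$.
> 4. For each $k$, return as $S_k$ the set $S\in\{S_k^{+1},S_k^{-1}\}$ with the smaller value of $\delta_U(S)+w(S)$.

Figure 2: Computing a cheap set of every size

### 4.2 Approximation ratio

In the next lemma the charges appear with coefficient 1 on both sides. This is why the losses at different levels add up rather than multiply.

**Lemma 2** *For every $X\subseteq U$, with $k=|X|$, the output of SOLVE$(U,w)$ satisfies*
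$$\delta_U(S_k)+w(S_k)\;\le\;\rho\log|U|\cdot\delta_U(X)+w(X).$$

**Proof.** We use induction on $|U|$, for all $w$ at once. If $|U|=1$, then $S_k=X$ and both sides equal $w(X)$.

Let $|U|\ge2$, and put $\alpha=\rho(\log|U|-1)\ge0$. The partition is balanced, so $\rho\log|U_i|\le\alpha$ for all $i$. For $S\subseteq U$ write
$$\delta'(S)=\sum_i\delta_{U_i}(S\cap U_i),\qquad c_{+1}(S)=\mu(S),\qquad c_{-1}(S)=\mu(U)-\mu(S).$$
By (2), applied in $G[U]$, there is a sign $\sigma$ with $c_\sigma(X)\le\rho\,\delta_U(X)$. Fix this sign and let $S=S_k^\sigma$.

One of the selections available in step 3 takes the set of size $|X\cap U_i|$ from the $i$th list. Apply the induction hypothesis to each $X\cap U_i$, and sum over $i$. As $S$ comes from the best selection, we obtain
$$\delta'(S)+\sigma\mu(S)+w(S)\;\le\;\alpha\,\delta'(X)+\sigma\mu(X)+w(X). \tag{3}$$
The set functions $\sigma\mu$ and $c_\sigma$ differ by a constant, so (3) remains true with $c_\sigma$ in place of $\sigma\mu$. Therefore
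$$
\begin{aligned}
\delta_U(S_k)+w(S_k)&\le\delta_U(S)+w(S)&&\text{by step 4}\\
&\le\delta'(S)+c_\sigma(S)+w(S)&&\text{by (1) in }G[U]\\
&\le\alpha\,\delta'(X)+c_\sigma(X)+w(X)&&\text{by (3)}\\
&\le(\alpha+\rho)\,\delta_U(X)+w(X).
\end{aligned}
$$
The last line uses $\delta'(X)\le\delta_U(X)$ and the choice of $\sigma$. Since $\alpha+\rho=\rho\log|U|$, the lemma follows. $\square$

### 4.3 Running time

**Lemma 3** *SOLVE$(V,0)$ runs in polynomial time.*

**Proof.** A call at depth $j$ has $|U|\le n/2^j$, so the depth is at most $\log n$. A call passes each of its vertices to at most two recursive calls, so there are at most $2^jn$ calls at depth $j$. Altogether there are at most $2n^2$ calls. A charge changes by at most $m$ per level, so all numbers are polynomially bounded.

The selection in step 3 is a knapsack computation. Let $a_i(j)$ be the value of $\delta_{U_i}(T)+(w+\sigma\mu)(T)$ for the set $T$ of size $j$ in the $i$th list. Set $Q(0,0)=0$ and $Q(0,k)=\infty$ for $k>0$, and compute
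$$Q(i,k)=\min_{0\le j\le\min\{k,|U_i|\}}\{Q(i-1,k-j)+a_i(j)\}.$$
The required minimum is $Q(t,k)$, and the minimizing values of $j$ identify the sets $T_i$. $\square$

**Proof (of Theorem 4).** Apply Lemma 2 with $U=V$, $w=0$ and $X$ a bisection of cost $b$. It gives $\delta(S_{n/2})\le\rho\, b\log n$. Lemma 3 bounds the running time. $\square$

## A Min-ratio cuts with vertex weights

This appendix proves Proposition 1. Let $r^*$ be the minimum ratio. If fewer than two vertices have positive weight, then all ratios are infinite and any set will do. If two connected components have positive weight, then either of them has ratio zero. Otherwise we may restrict the graph to the component that carries all the weight. We thus assume that $G$ is connected and $0<r^*\le m$.

### A.1 General graphs

The argument is that of Leighton and Rao [LR99], with ball growing in the style of [GVY96].

Let $M=\mu(V)$. By linear programming, find a semimetric $d$ on $V$ that minimizes $\Lambda=\sum_{uv\in E}d(u,v)$ subject to
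$$\sum_{u\in V}\sum_{v\in V}\mu(u)\mu(v)d(u,v)=M^2.$$
Since $G$ is connected, $\Lambda>0$. Let $X$ have ratio $r^*$ and $\mu(X)\le M/2$. A feasible solution gives distance $M^2/(2\mu(X)\mu(\overline X))\le M/\mu(X)$ to the pairs separated by $X$, and zero to all other pairs. Hence $\Lambda\le Mr^*$.

Put $\beta=4\lceil\log 2n\rceil$. We find a set of ratio at most $4\beta\Lambda/M$, which proves (a) with $\tau=4\beta$.

*Case 1: some ball $\{u:d(v,u)\le1/4\}$ has weight at least $M/2$.* For $t\ge1/4$, the set $S_t=\{u:d(v,u)>t\}$ has weight at most $M/2$. The constraint and the triangle inequality give $\sum_u\mu(u)d(v,u)\ge M/2$. Also, the values of $t$ for which $S_t$ cuts an edge $xy$ form an interval of length at most $d(x,y)$. Therefore
$$\int_{1/4}^\infty\mu(S_t)\,dt\ge M/4,\qquad\int_{1/4}^\infty\delta(S_t)\,dt\le\Lambda.$$
So one of the at most $n$ distinct sets $S_t$ has ratio at most $4\Lambda/M$.

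*Case 2: every such ball has weight less than $M/2$.* Start with $R=V$. Pick any $v\in R$, and let $B_t=\{u\in R:d(v,u)\le t\}$. Let $L(B_t)$ be the total $d$-length of the edges of $G[R]$ that have an endpoint in $B_t$. Then
$$g(t):=\Lambda/n+\int_0^t\delta_R(B_s)\,ds\;\le\;\Lambda/n+L(B_t)\;\le\;2\Lambda.$$
If $\delta_R(B_t)>\beta g(t)$ held throughout $[0,1/4]$, we would get $g(1/4)>e^{\beta/4}\Lambda/n\ge2\Lambda$, a contradiction. So some $t\in[0,1/4]$ satisfies
$$\delta_R(B_t)\le\beta\,(\Lambda/n+L(B_t)).$$
Find such a ball among the at most $n$ candidates, remove it from $R$, and repeat until $R$ is empty.

At most $n$ sets are removed, and each edge contributes to $L$ for at most one of them. Hence at most $2\beta\Lambda$ edges join different sets, and the costs of the sets in $G$ sum to at most $4\beta\Lambda$. Their weights sum to $M$, and each weight is less than $M/2$. One of the sets therefore has ratio at most $4\beta\Lambda/M$. $\square$

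### A.2 Graphs excluding a minor

We use the following result of Klein, Plotkin and Rao [KPR93]. For every $h$ there is an integer $\tau_0$ such that, in $K_h$-minor-free graphs with unit vertex weights, a $\tau_0$-approximate min-ratio cut can be found in polynomial time.

An $H$-minor-free graph $G$ has no $K_h$ minor for $h=\max\{3,|V(H)|\}$, and attaching leaves cannot create one. Form $G'$ by attaching $N\mu(v)$ new leaves to each vertex $v$, where $N=4\tau_0nm$. An optimal set of $G$, together with its leaves, has unit-weight ratio at most $r^*/N$ in $G'$. We can thus find a set $S'$ in $G'$ with unit-weight ratio
$$q\le\tau_0r^*/N\le1/(4n).$$

Let $c\ge1$ be the cost of $S'$ in $G'$, and let $S=S'\cap V$. A new leaf in $S'$ either hangs from a vertex of $S$ or has its edge cut. So $|S'|\le N\mu(S)+n+c\le N\mu(S)+2nc$, and
$$c\le q|S'|\le\tau_0r^*\mu(S)+c/2.$$
It follows that $\mu(S)>0$ and $\delta(S)\le c\le2\tau_0r^*\mu(S)$. The same holds for $\overline S$, so $r_\mu(S)\le2\tau_0r^*$. This proves (b). $\square$

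## B Weighted bisection

Theorem 1 extends to edge costs and vertex sizes, as noted in [FK00].

**Vertex sizes.** Suppose that the vertices have polynomially bounded nonnegative integer sizes, and we seek a cheap set of a prescribed total size. Index the lists in SOLVE by the attainable total sizes instead of by cardinality. In step 1, if the single vertex has size zero, keep whichever of $\emptyset$ and $U$ has smaller charge. The partitions are still balanced by cardinality, and the proofs of Lemmas 2 and 3 carry over.

**Edge costs.** The proof of Theorem 1 allows parallel edges. Its running time is polynomial in $n+m$, and its ratio is at most $f=32\lceil\log 2n\rceil^2$.

Now let the edges have positive rational costs $c(e)$. If $b=0$, the algorithm finds a bisection of cost zero when the costs are ignored. Otherwise, let $\gamma$ be the largest cost of an edge cut by an optimal bisection, so that $\gamma\le b\le m\gamma$. We try all $m$ candidates for $\gamma$, as well as the unweighted run, and keep the best result.

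Replace each edge $e$ by $\min\{\lceil m\,c(e)/\gamma\rceil,\;2fm^2+1\}$ parallel edges. For the right $\gamma$, the optimal bisection cuts at most $mb/\gamma+m\le 2mb/\gamma$ of the new edges. The output therefore cuts at most $2fmb/\gamma\le2fm^2$ of them. In particular it cuts no truncated bundle, so its original cost is at most $2fb$.
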